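# Efficient PAC Learnability under Missing Attributes: Parities, Decision Lists and CNFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Data often have missing attributes, and which ones are missing may depend on the hidden values. In Michael's model of consistent learning, a hypothesis errs on an incomplete example if it gives the wrong label to every completion. A COLT 2011 open problem asks whether four PAC learnable classes can be learned in this model in polynomial time, by any hypothesis class: parities, monotone-term decision lists, 2-CNFs and 3-CNFs. We answer the question for all four.

Parities and monotone-term decision lists are learnable, although learning them properly is NP-hard. For parities, our sample complexity is optimal. Learning 3-CNFs is NP-hard for every efficiently evaluable hypothesis class, even at constant error and with two missing attributes per example. Learning 2-CNFs is hard if refuting random $K$-SAT is hard. Under that assumption we also classify all finite constraint languages, and show that halfspaces are hard. Our approach treats an incomplete example as an orbit whose original point is unmarked, as in the theory of data augmentation.

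## 1 Introduction

Incomplete records are common in learning. A physician orders only some tests, and a survey respondent skips some questions. The omissions are rarely random, since a value may be withheld because of what it is. Michael (2007, 2010) extended the PAC model to this situation. An arbitrary process hides attributes of each example, both in training and in testing. The learner outputs a Boolean function, and is charged when the visible attributes force that function to give the wrong label.

If the target is monotone, one can fill each gap with the label and run an ordinary PAC learner. Much less is known without monotonicity. This leads to two questions:

*Which efficiently learnable classes remain so when attributes are missing?*
*Does it help to output a hypothesis from outside the class?*

Michael (2011) posed three concrete cases as open problems.

- (i) **Parities and monotone-term decision lists.** Neither class is properly learnable unless $\mathrm{NP}=\mathrm{RP}$. Is either learnable by another hypothesis class?
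- (ii) **2-CNFs.** These cannot be evaluated on an incomplete example one clause at a time. Are they learnable by some hypothesis class?
- (iii) **3-CNFs.** These are NP-hard to evaluate on an incomplete example. Are they learnable by some hypothesis class? Is any class that is hard to evaluate?

**Main contributions** First, we give polynomial-time learners for both classes in (i), with no restriction on what is hidden. Second, we prove that 3-CNFs are not learnable unless $\mathrm{NP}=\mathrm{RP}$, while some other classes that are hard to evaluate are learnable. Third, we answer (ii) negatively under the random $K$-SAT assumption. This last result is one case of a dichotomy for conjunctions of constraints. Section 3 lists the precise statements.

**Related work** The closest work is that of Michael (2007, 2010, 2011), which gives the model, the positive results for monotone classes and conjunctions, and the hardness of proper learning in (i). We know of no later resolution of (i)–(iii). The 2007 paper also lists $k$-CNFs and linear thresholds as learnable, but the 2011 note treats $k$-CNFs as open. For linear thresholds, the statement holds when the signs of the weights are known. Theorem 5 shows that it fails for unknown signs under the random $K$-SAT assumption.

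Other models give the learner more to work with. Attributes are erased at random in Decatur and Gennaro (1995) and in the recent preprint *Learning with Erasures*. The learner chooses what to see in Ben-David and Dichterman (1998). In Goldman et al. (2003), the label reveals whether the visible attributes determine the target.

Our starting point is the study of data augmentation by Shao, Montasser and Blum (2022). They consider learners that receive labeled orbits without being told which point of each orbit is the original. Their Section 5.1 shows why this can hurt: a hypothesis that is nonconstant on every orbit can explain any labeling of the orbits. An incomplete example is also an orbit, under the group that flips the missing bits, and here the same phenomenon helps the learner. We make the hypothesis alternate along orbits, except on a region where the sample pins down its values. This two-part form resembles their predictor ERM-INV. They do not consider missing attributes or polynomial-time learnability, and we use none of their theorems. Our main task is to find a pinned region that has a short description.

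Our algorithms extend Gaussian elimination for parities (Helmbold et al., 1992) and the greedy algorithm of Rivest (1987). The average-case reduction follows the method of Daniely et al. (2014) and Daniely and Shalev-Shwartz (2016). Durgin and Juba (2018) apply that method to one-sided learning.

**Notation** Let $[n]=\{1,\dots,n\}$, let $\mathbf e_i$ be the $i$-th unit vector, and let $\chi(x)=x_1\oplus\cdots\oplus x_n$. A term is a conjunction of literals. A sample is a finite sequence, possibly with repetitions.

## 2 Problem setup

**Observations** An *observation* is a pair $o=(\rho,y_o)\in\{0,1,*\}^n\times\{0,1\}$. Its set of missing attributes is $M_o=\{i:\rho_i=*\}$, and $Q_o\subseteq\{0,1\}^n$ is the subcube of all completions of $\rho$. The *base* $u_o$ is the completion that sets the missing attributes to $0$. The *star* of $o$ is
$$\mathrm{St}(o)=\{u_o\}\cup\{u_o+\mathbf e_i: i\in M_o\}\subseteq Q_o .$$

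**Conflicts** A function $h:\{0,1\}^n\to\{0,1\}$ *conflicts* with $o$ if $h(x)\ne y_o$ for every $x\in Q_o$. For a distribution $\mathcal P$ over observations, let
$$\mathrm{conf}_{\mathcal P}(h)=\Pr_{o\sim\mathcal P}[h\text{ conflicts with }o].$$
If nothing is missing, this is the usual error.

**Masking** An example $x$ is drawn from an unknown distribution and labeled by the target $f$. An unknown randomized process, which may depend on $x$, then replaces some attributes by $*$. We call the resulting distribution over observations *$f$-realizable*.

A distribution is $f$-realizable if and only if $f$ conflicts with no observation in its support. For the "if" direction, assign to each observation $o$ a completion on which $f$ equals $y_o$. Draw the completion first, and then draw the observation conditionally on it.

**Example 1.** Let $f(x)=x_1$ on two attributes. The pattern $(1,*)$ must have label $1$, while $(*,0)$ can have either label. The function $\chi$ conflicts with none of these, because it is nonconstant on every subcube with more than one point. It does conflict with the complete observation $((1,1),1)$. The difficulty is to handle complete and incomplete observations with a single function.

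**Definition 1 (Consistent learnability; Michael, 2010).** A class $\mathcal C$ is *consistently learnable* if some algorithm has the following guarantee for every $f\in\mathcal C$, every $f$-realizable $\mathcal P$ and all $\epsilon,\delta\in(0,1)$. Given independent draws from $\mathcal P$, it runs in time $\mathrm{poly}(n,\mathrm{size}(f),1/\epsilon,1/\delta)$. With probability at least $1-\delta$, it outputs $h$ with $\mathrm{conf}_{\mathcal P}(h)\le\epsilon$.

As usual, hypotheses must be evaluable on complete examples in polynomial time. Our lower bounds hold for every such representation. Our learners output Boolean formulas of polynomial size.

**Concept classes** A *parity* is an affine function over $\mathbb F_2$. A *monotone-term decision list* has the form "if $x_{i_1}=1$ output $b_{i_1}$, else if $x_{i_2}=1$ output $b_{i_2}$, …, else output $b_0$". Such a function need not be monotone. For a finite set $\Gamma$ of nonempty Boolean relations, $\mathcal C(\Gamma)$ is the class of conjunctions of relations from $\Gamma$ applied to attributes. All these classes are efficiently PAC learnable from complete examples.

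If $\mathrm P=\mathrm{NP}$, one can find a member of any of these classes that has no conflict on a realizable sample, and this suffices for learning. Negative results therefore need an assumption. We use $\mathrm{NP}\neq\mathrm{RP}$ and the following one.

**Assumption 1 (Random $K$-SAT; Daniely and Shalev-Shwartz, 2016).** For every $d$ there is a $K$ such that no randomized polynomial-time algorithm does both of the following on $K$-CNFs with $N$ variables and $N^d$ clauses:

- it accepts every satisfiable formula with probability at least $3/4$;
- it rejects, with probability at least $3/4$, a $1-o(1)$ fraction of formulas with independent uniformly random clauses.

## 3 Main results

- Parities and decision lists (question (i))
  - **Missing attributes cost nothing for parities.** A polynomial-time algorithm uses $O((n+\log(1/\delta))/\epsilon)$ observations, which is optimal even for complete data (Theorem 1).
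  - **Monotone-term decision lists are learnable.** A polynomial-time algorithm uses $O((n^2\log n+\log(1/\delta))/\epsilon)$ observations (Theorem 2).
- CNFs (questions (ii) and (iii))
  - **Improper learning of 3-CNFs is NP-hard.** This holds for a constant $\epsilon$ and two missing attributes per observation (Theorem 3).
  - **Only three kinds of constraint language are learnable.** Under Assumption 1, $\mathcal C(\Gamma)$ is consistently learnable exactly when the relations in $\Gamma$ are all increasing, all decreasing, or all terms (Theorem 4). In particular, 2-CNFs are hard. So are halfspaces (Theorem 5).
  - **Hardness of evaluation does not prevent learning.** Every class that can be listed in polynomial time is consistently learnable (Proposition 1).

## 4 Parities

**Theorem 1.** *Parities are consistently learnable from $O\big(\frac{n+\log(1/\delta)}{\epsilon}\big)$ observations.*

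The bound matches the lower bound for complete examples (Ehrenfeucht et al., 1989).

The learner keeps a set $T$ of complete labeled examples, initially empty. Let $V$ be the affine hull of their points, and let $g$ be the affine function on $V$ that fits them. The hypothesis is
$$h_T(x)=\begin{cases}g(x)&\text{if }x\in V,\\ \chi(x)&\text{otherwise.}\end{cases}\tag{1}$$
While $h_T$ conflicts with some observation in the sample, the learner takes the first such $o$. It adds to $T$ the first point of $\mathrm{St}(o)\setminus V$, with label $y_o$.

In general, an observation says only that *some* completion has the given label, and choosing among these completions is what makes proper learning hard. An observation that conflicts with (1) leaves no choice: it implies a new linear equation. Hence there are at most $n+1$ updates. The proof is in Appendix A.

## 5 Decision lists

**Theorem 2.** *Monotone-term decision lists are consistently learnable from $O\big(\frac{n^2\log n+\log(1/\delta)}{\epsilon}\big)$ observations.*

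The learner runs Rivest's greedy algorithm on the bases $u_o$. The target may disagree with the labels on these points, so the greedy algorithm can get stuck. We add two repair moves, neither of which undoes an earlier choice.

**State** Add an attribute $x_0$ that always equals $1$ and is never missing. The learner maintains:

- a list $\Lambda$ of distinct indices from $\{0,\dots,n\}$, each with a label $c_i$;
- a set $O\subseteq\Lambda$ of *open* indices;
- a set $\Pi$ of *pinned* points, stored as a union of subcubes;
- a set of *live* observations.

Initially $\Lambda$, $O$ and $\Pi$ are empty, and the whole sample is live. Let $a(x)$ be the first index $i$ in $\Lambda$ with $x_i=1$, and let $a(x)=\bot$ if there is none. The *cell* of $i\in\Lambda$ is $X_i=\{x:a(x)=i\}$. Appending indices to $\Lambda$ does not change existing cells.

**Moves** The learner makes any allowed move, and stops as soon as index $0$ is appended. To *retire* an observation is to remove it from the live set.

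1. **Append$(i,c)$**, for $i\notin\Lambda$ and $c\in\{0,1\}$. This is allowed if every live $o$ with $a(u_o)=\bot$ and $u_{o,i}=1$ has label $c$. Retire every live $o$ with $a(u_o)=\bot$, $i\in M_o$ and $y_o=c$. Then append $i$ to $\Lambda$ with $c_i=c$.

2. **Pin$(i,j)$**, for $i\in\Lambda$ and $j\in\{0,\dots,n\}\setminus\{i\}$. Let
$$A=\{a(u_o): o\text{ is live},\ y_o\ne c_i,\ u_{o,j}=1\}.$$
This is allowed if $\bot\notin A$ and the subcube
$$R=\{x\in X_i: x_j=1,\ x_k=0\text{ for all }k\in A\}$$
meets the star of a live observation. Add $R$ to $\Pi$, and retire every live observation whose star meets $R$.

3. **Open$(i)$**, for $i\in\Lambda\setminus O$. This is allowed if no live observation has its base in $X_i$. Add $i$ to $O$, and retire every live observation whose star meets $X_i$.

**Output** At the end every point lies in a cell, and $0\notin O$. For $x\in X_i$, define recursively
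$$h(x)=\begin{cases}1-h(x-\mathbf e_i)&\text{if }i\in O\text{ and }x\notin\Pi,\\ c_i&\text{otherwise.}\end{cases}\tag{2}$$

The first case of (2) plays the role of $\chi$ in (1). It makes $h$ nonconstant along attribute $i$, so the learner never has to decide what the target outputs on that attribute. Pinning protects the observations that would be harmed by opening a cell.

Appendix B proves that some move is always allowed, that $h$ has no conflict on the sample, and that $h$ is described by $O(n^2\log n)$ bits whatever the sample size.

**Open question:** Does Theorem 2 extend to decision lists that may also test negated attributes? That class lies between monotone-term lists and halfspaces.

## 6 CNFs

### 6.1 Improper learning of 3-CNFs is NP-hard

**Theorem 3.** *There is a constant $\epsilon_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm consistently learns 3-CNFs with $\epsilon=\epsilon_0$ and $\delta=1/4$. This holds even if each observation has at most two missing attributes.*

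For complete examples, there are known barriers to basing the hardness of improper learning on NP-hardness (Applebaum et al., 2008). Incomplete examples behave differently, because they impose a satisfiability problem on the truth table of $h$. An edge of the cube that appears with both labels forces $h$ to differ at its two ends. A square with label $1$ acts as a clause.

We connect squares by paths so that a satisfiable formula gives a sample realized by a 3-CNF. A formula that is far from satisfiable gives a sample on which *every* Boolean function has many conflicts. The construction is in Appendix C.

### 6.2 A dichotomy for constraint languages

**Theorem 4.** *Let $\Gamma$ be a finite set of nonempty Boolean relations. If its relations are all monotone increasing, all monotone decreasing, or all terms, then $\mathcal C(\Gamma)$ is consistently learnable. Otherwise, under Assumption 1, it is not. In particular, 2-CNFs are not consistently learnable under Assumption 1.*

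**Theorem 5.** *Under Assumption 1, halfspaces over $\{0,1\}^n$ are not consistently learnable, even with weights in $\{-1,0,1\}$.*

The positive cases of Theorem 4 are essentially due to Michael. Both negative results use a subcube whose only positive point spells out $K$ bits of a hidden assignment.

**Lemma 1.** *Suppose that for each $N$ the class $\mathcal C$ contains functions $f_s$, $s\in\{0,1\}^N$, of size $\mathrm{poly}(N)$ on $O(N)$ attributes. Suppose that from $J\subseteq[N]$ one can compute in polynomial time a subcube $Q_J=\{x_{J,\sigma}:\sigma\in\{0,1\}^J\}$, where $\sigma$ lists the free coordinates, such that for all $s$,*
$$f_s(x_{J,\sigma})=1\iff\sigma=s|_J .\tag{3}$$
*Then, under Assumption 1, $\mathcal C$ is not consistently learnable.*

A hypothesis must give label $1$ to some point of $Q_J$, and a clause on the variables $J$ forbids one of these points. No short hypothesis can avoid the forbidden points of a random formula. Appendix D proves the lemma and both theorems.

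### 6.3 Classes that are hard to evaluate

**Proposition 1.** *If the formulas of $\mathcal C$ on $n$ attributes can be listed in time $\mathrm{poly}(n)$, then $\mathcal C$ is consistently learnable.*

The list may contain the formula stating that $x$ satisfies the 3-CNF encoded by $z$. Evaluating this formula with $x$ missing is NP-hard, so the proposition answers the second part of (iii). The learner cannot test its candidates on large subcubes. It handles those subcubes by flipping its hypothesis on a sparse random set (Appendix E).

## 7 Discussion

**Undetermined predictions** Our hypotheses may be nonconstant on an observation on which the target is constant. Definition 1 permits this, and our algorithms rely on it. Requiring $h$ to be determined about as often as $f$ gives a stronger learning problem, which we do not address.

**The number of missing attributes** Theorem 3 uses two missing attributes. With one, the existence of a function without conflicts is an instance of 2-SAT, so a different argument would be needed. In Theorems 4 and 5, both $\epsilon$ and the number of missing attributes are constants that depend on the exponent of the learner's running time. We do not know whether absolute constants suffice there.

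## A Proof of Theorem 1

**Lemma 2.** *Suppose that $T$ is labeled by the target parity $f$, and that $h_T$ conflicts with an observation $o$ with which $f$ does not conflict. Then $Q_o\setminus V$ is nonempty, and $f=y_o$ on all of it.*

*Proof.* Write $Q=Q_o$ and $y=y_o$. On $Q\cap V$ we have $f=h_T=1-y$. Since $f$ takes the value $y$ on $Q$, it does so at a point of $Q\setminus V$. This finishes the case $|Q|=1$.

Otherwise $H=\{x\in Q:\chi(x)=y\}$ is an affine hyperplane of $Q$. As $h_T$ never equals $y$ on $Q$, we have $H\subseteq V$. The set $Q\cap V$ is a proper affine subspace of $Q$ containing $H$, so it equals $H$. The affine function $f$ is constant on $H$, hence constant on the translate $Q\setminus H=Q\setminus V$. That constant is $y$. ∎

**Running time** The star of $o$ affinely spans $Q_o$, so it has a point outside $V$ whenever $Q_o$ does. By Lemma 2 and induction, each update adds a correctly labeled point outside $V$. Thus there are at most $k=n+1$ updates.

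The function $h_T$ conflicts with $o$ exactly when
$$Q_o\cap\{\chi=y_o\}\subseteq V\quad\text{and}\quad Q_o\cap V\cap\{g=y_o\}=\emptyset.$$
Both conditions can be tested by Gaussian elimination. Membership in $V$ is a conjunction of parity tests, so $h_T$ has a formula of polynomial size.

**Sample size** We use the stable compression argument of Bousquet et al. (2020). Let the sample size $m$ be a multiple of $2k$, and split the sample into $2k$ equal blocks. Some $k$ blocks contain all the observations that cause updates. Running the learner on these blocks alone, in their original order, gives the same updates and the same output. This output has no conflict on the other blocks.

For a fixed choice of $k$ blocks, the output computed from them is independent of the other $m/2$ observations. The probability that it has $\mathrm{conf}_{\mathcal P}>\epsilon$ and conflicts with none of them is at most $e^{-\epsilon m/2}$. A union bound gives failure probability at most $4^{n+1}e^{-\epsilon m/2}$. This is at most $\delta$ for some $m=O((n+\log(1/\delta))/\epsilon)$. ∎

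## B Proof of Theorem 2

We use the following property of cells several times:
$$\text{if } x\in X_i \text{ and } j\neq i,\text{ then setting } x_j \text{ to } 0 \text{ leaves the point in } X_i.\tag{4}$$

After every move, each live observation $o$ satisfies three invariants.

- **(I1)** If $u_o\in X_i$, then $y_o=c_i$.
- **(I2)** $\mathrm{St}(o)$ meets neither $\Pi$ nor the cell of an open index.
- **(I3)** If $i\in M_o\cap\Lambda$ and $u_o+\mathbf e_i\in X_i$, then $y_o\ne c_i$.

Invariant (I1) is the condition under which $i$ was appended. Invariant (I2) is enforced by the retirements in Pin and Open. In (I3), $u_o$ vanishes on all indices listed before $i$, so $a(u_o)=\bot$ just before $i$ was appended. Had $y_o$ been $c_i$, that move would have retired $o$.

**Lemma 3.** *Suppose that a monotone-term decision list $f$ has no conflict on the sample. As long as $0\notin\Lambda$, some move is allowed.*

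*Proof.* Regard the default output of $f$ as a rule for attribute $0$, and place unused attributes after it with arbitrary outputs. Then $f$ is given by a linear order $\prec$ on $\{0,\dots,n\}$ and bits $b_i$, with $f(x)=b_i$ for the $\prec$-first $i$ such that $x_i=1$.

Define the *exit* $t(o)$ of an observation as the $\prec$-first element of
$$\{i:u_{o,i}=1\}\cup\{i\in M_o:b_i=y_o\}.$$
We claim that $b_{t(o)}=y_o$. This is immediate if $t(o)\in M_o$. Otherwise, take $x\in Q_o$ with $f(x)=y_o$, and let $i$ be its $\prec$-first nonzero coordinate. Then $i\preceq t(o)$ and $i$ belongs to the displayed set. So $i=t(o)$, which proves the claim.

If no live $o$ has $a(u_o)=\bot$, then Append$(0,0)$ is allowed. Assume otherwise. Call a live observation *regular* if $a(u_o)=t(o)$. Some live observation is not regular. Among those, choose $o$ with the $\prec$-first exit. Put $j=t(o)$ and $y=y_o=b_j$.

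Consider any live $o'$ with $y_{o'}\neq y$ and $u_{o',j}=1$. We have $t(o')\preceq j$ and $b_{t(o')}\ne b_j$, so $t(o')\prec j$. By the choice of $o$, the observation $o'$ is regular. Therefore
$$o'\text{ live},\ \ y_{o'}\ne y,\ \ u_{o',j}=1\quad\Longrightarrow\quad a(u_{o'})\ne\bot\ \text{ and }\ a(u_{o'})\prec j.\tag{5}$$

Let $x$ be $u_o$ with coordinate $j$ set to $1$. Then $x\in\mathrm{St}(o)$. By the definition of the exit, $x_k=0$ for all $k\prec j$. There are three cases.

- **$a(x)=\bot$.** Then $j\notin\Lambda$, and (5) shows that Append$(j,y)$ is allowed.

- **$a(x)=i\notin\{\bot,j\}$.** Either $u_o=x$ or (4) applies, so $u_o\in X_i$. By (I1), $c_i=y$. By (5), the set $A$ in Pin$(i,j)$ omits $\bot$ and contains only indices $k\prec j$. Hence $x\in R$, and Pin$(i,j)$ is allowed.

- **$a(x)=j$.** Since $o$ is not regular, $x\ne u_o$, so $j\in M_o$. Then $c_j\ne y$ by (I3), and $j\notin O$ by (I2). A live $o'$ with base in $X_j$ would have label $c_j\neq y$ and $a(u_{o'})=j$, contradicting (5). Hence Open$(j)$ is allowed. ∎

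On a sample of size $m$ there are at most $n+1$ Append moves and $n$ Open moves. Each Pin retires an observation, so there are at most $m$ of those. There are $O(n^2)$ candidate moves at each step, and each can be tested in time $\mathrm{poly}(n,m)$. The learner therefore stops in polynomial time.

**Lemma 4.** *The output $h$ conflicts with no observation in the sample.*

*Proof.* We distinguish four cases for an observation $o$.

*It is live at the end.* Its base lies in some cell $X_i$. By (I2), $i$ is not open. By (I1), $h(u_o)=c_i=y_o$.

*It was retired by Append$(i,c)$.* Then $x=u_o+\mathbf e_i$ lies in $X_i\cap Q_o$. By (2), either $h(x)=c_i=y_o$ or $h(x)\ne h(u_o)$. In both cases $h$ takes the value $y_o$ on $Q_o$.

*It was retired by Pin$(i,j)$.* Take $x\in\mathrm{St}(o)\cap R$. This point is pinned, so $h(x)=c_i$, and it suffices to show $y_o=c_i$. Suppose not. If $u_{o,j}=1$, then $k=a(u_o)$ belongs to $A$ and $x_k=1$, which contradicts $x\in R$. If $u_{o,j}=0$, then $x=u_o+\mathbf e_j$. So $u_o\in X_i$ by (4), which contradicts (I1).

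*It was retired by Open$(i)$.* Take $x\in\mathrm{St}(o)\cap X_i$. Since $u_o\notin X_i$, property (4) forces $x=u_o+\mathbf e_i$. By (I2), $x$ was not pinned before this move. Afterwards no live star meets $X_i$, so no further point of $X_i$ is ever pinned. Thus $h(x)=1-h(u_o)$, and $h$ is nonconstant on $Q_o$. ∎

**Lemma 5.** *The output is described by $O(n^2\log n)$ bits and has a formula of size $\mathrm{poly}(n)$.*

*Proof.* Fix an index $j$ and a label $c$, and consider in time order the executed moves Pin$(i,j)$ with $c_i=c$. The live set only shrinks, and $a(u_o)$ never changes once it differs from $\bot$. So the sets $A$ used by these moves form a decreasing chain. They are therefore prefixes of one permutation of $[n]$.

For a fixed pair $(i,j)$, it follows that the sets $R$ increase, and only the last one is needed. Hence $\Pi$ is determined by $\Lambda$ and its labels, by $2(n+1)$ permutations, and by at most one prefix length for each pair $(i,j)$. Together with $O$, this takes $O(n^2\log n)$ bits.

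For the formula, let $x^{(i)}$ be $x$ with all coordinates listed before $i$ set to $0$. Let $i$ be the first listed index such that $x_i=1$ and either $i\notin O$ or $x^{(i)}\in\Pi$. Unrolling (2) gives
$$h(x)=c_i\oplus\bigoplus_{k\text{ listed before }i}x_k .$$
This is a decision list with polynomial-size DNF tests and parity outputs. ∎

By Lemma 5, the output lies in a fixed family of $2^{O(n^2\log n)}$ functions. A function with $\mathrm{conf}_{\mathcal P}>\epsilon$ avoids conflict on $m$ independent observations with probability at most $e^{-\epsilon m}$. Lemma 4 and a union bound, as in Blumer et al. (1987), prove Theorem 2. ∎

## C Proof of Theorem 3

We use the following result of Feige (1998). For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment falsifies at least a $\gamma$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs five times.

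Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ whose literals all have the same sign by
$$(\ell_1\vee\ell_2\vee\neg\ell)\wedge(\ell\vee\ell_3),$$
where $\ell$ is a literal of that sign on a new variable. Call the result $\psi$. Satisfiability is preserved, the gap is at least $\gamma/2$, and each variable occurs at most five times. After reordering, every clause of $\psi$ has two literals $\ell_1,\ell_2$ of equal sign, and possibly a third literal $\ell_3$ of the opposite sign.

**Points** We identify a point of the cube with its set of nonzero attributes. All attributes introduced below are distinct.

- For a variable $v$, introduce $a_{v,1},\dots,a_{v,5}$. The *chain* of $v$ is the path through the points $A_{v,k}=\{a_{v,1},\dots,a_{v,k}\}$, $k\in[5]$.

- For a clause $C$, introduce $t_C,t'_C,p_C,q_C$. Let $B_C=\{t_C\}$ if $\ell_1,\ell_2$ are positive, and $B_C=\{t_C,t'_C\}$ otherwise. The *square* of $C$ consists of $B_C$ and
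$$D_{C,1}=B_C\cup\{p_C\},\qquad D_{C,2}=B_C\cup\{q_C\},\qquad D_{C,3}=B_C\cup\{p_C,q_C\}.$$
For each literal $\ell_r$ of $C$, the size $|D_{C,r}|$ is even exactly when $\ell_r$ is positive.

- If the $k$-th occurrence of $v$ is the literal $\ell_r$ of $C$, introduce an attribute $w$ and a path from $A_{v,k}$ to $D_{C,r}$, called a *wire*. The wire changes one attribute at a time. It adds $w$, removes $a_{v,1},\dots,a_{v,k}$ in this order, adds the elements of $D_{C,r}$ with $t_C$ last, and finally removes $w$.

Let $W$ be the set of all these points. The chain and the wires of $v$ form a tree $T_v$. The trees of different variables are disjoint, and none contains a point $B_C$.

**Lemma 6.** *Every labeling of $W$ that gives label $0$ to all the points $B_C$ agrees with a 3-CNF that has at most $|W|$ clauses.*

*Proof.* For each $x\in W$ we give a term with at most three literals that accepts $x$ and no other point of $W$, except possibly a point $B_C$. The conjunction of the negations of these terms, over all $x$ labeled $0$, is then the required formula. Below, $w$ denotes the attribute of the wire that contains $x$. Literals on attributes that do not exist are omitted.

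*Interior points of a wire.* These are exactly the points of $W$ that contain $w$. They form a path whose steps change distinct attributes. Take the literal $w$, a literal saying that the preceding step of this path has been made, and a literal saying that the next one has not.

*The point $A_{v,k}$.* Take $a_{v,k}\wedge\neg a_{v,k+1}\wedge\neg w$. Any other point containing $a_{v,k}$ is a later chain point or is interior to the wire of an occurrence $k'\ge k$ of $v$. If $k'=k$, it contains $w$. In the remaining cases it contains $a_{v,k+1}$, by the order of removal.

*The square of $C$.* The points containing $t_C$ are the four points of the square and the wire neighbors of the points $D_{C,r}$. Use
$$t_C\wedge\neg p_C\wedge\neg q_C,\qquad t_C\wedge\neg q_C\wedge\neg w,\qquad t_C\wedge\neg p_C\wedge\neg w$$
for $B_C$, $D_{C,1}$ and $D_{C,2}$ respectively. For $D_{C,3}$ use $p_C\wedge q_C\wedge\neg w$, since every other point containing both $p_C$ and $q_C$ is interior to its wire. ∎

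**The sample** Let $S$ consist of the following observations, each with at most two missing attributes:

- every edge of every tree $T_v$, once with label $0$ and once with label $1$;
- the square of every clause, with label $1$;
- every point $B_C$ with label $0$, and also $D_{C,3}$ with label $0$ when $C$ has two literals.

If $\psi$ has $m$ clauses, then $|S|\le\kappa m$ for an absolute constant $\kappa$. Let $\mathcal P$ be uniform on $S$.

**Completeness** Let $\alpha$ satisfy $\psi$. Label each $x\in T_v$ by $\alpha(v)\oplus\chi(x)$, and label the remaining points of $W$ by $0$. The labels differ across every tree edge. For each literal $\ell_r$ of $C$, the label of $D_{C,r}$ is the truth value of $\ell_r$, so each square has a point labeled $1$. By Lemma 6, $\mathcal P$ is realizable by a 3-CNF of size $O(m)$.

**Soundness** Let $h$ be any Boolean function, and put $\alpha(v)=h(A_{v,1})\oplus1$. If $h$ has no conflict on the edges of $T_v$, then $h=\alpha(v)\oplus\chi$ on $T_v$.

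Suppose that $h$ has no conflict on the observations of a clause $C$ or on the trees of its variables. Then $h(D_{C,r})=1$ for some literal $\ell_r$ of $C$, and so $\alpha$ satisfies $\ell_r$. Each falsified clause can therefore be charged to a conflict, and each conflict is charged at most five times. On a negative instance, every $h$ thus has
$$\mathrm{conf}_{\mathcal P}(h)\ge\frac{\gamma}{10\kappa}.$$

Set $\epsilon_0=\gamma/(20\kappa)$. Run the supposed learner on $\mathcal P$ within its time bound, and accept if it returns $h$ with $\mathrm{conf}_{\mathcal P}(h)\le\epsilon_0$. This check takes at most $4|S|$ evaluations of $h$. Satisfiable instances are accepted with probability at least $3/4$, and negative instances are never accepted. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

## D Proofs of Lemma 1 and Theorems 4 and 5

*Proof of Lemma 1.* Suppose that a learner exists. With $\delta=1/4$ and target $f_s$, it runs in time at most $(N/\epsilon)^c$ for a fixed integer $c$ and all large $N$. Let $d=c+1$, let $K$ be given by Assumption 1, and put $\epsilon=2^{-K-2}$.

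Take a $K$-CNF with $m=N^d$ clauses. Describe each clause by its set of variables $J$ and the assignment $\sigma\in\{0,1\}^J$ that falsifies it. For each clause create two observations: $Q_J$ with label $1$, and the point $x_{J,\sigma}$ with label $0$.

Run the learner on the uniform distribution over these $2m$ observations. Accept if it returns, within its time bound, a hypothesis with at most $2\epsilon m$ conflicts. Since $K$ is constant, the conflicts can be counted in polynomial time.

If $s$ satisfies the formula, then by (3) the function $f_s$ has no conflict. So we accept with probability at least $3/4$.

Now let the formula be random, and fix a function $h$. Given $J$, either $h$ conflicts with the positive observation $Q_J$, or $h(x_{J,\sigma})=1$ for at least one of the $2^K$ equally likely values of $\sigma$. Each clause therefore produces a conflict with probability at least $2^{-K}$, independently of the others. By the Chernoff bound, $h$ has at most $2\epsilon m=2^{-K}m/2$ conflicts with probability at most $\exp(-2^{-K}m/8)$.

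Within its time bound, the learner can output at most $2^{(N/\epsilon)^c+1}$ different hypotheses. Since $m=N^{c+1}$, with probability $1-o(1)$ none of them leads to acceptance. This contradicts Assumption 1. ∎

*Proof of the positive part of Theorem 4.* If all relations are increasing, so is the target. Replacing each missing value by $y_o$ then gives a correctly labeled complete example. The elimination algorithm of Valiant (1984) learns from these examples, since there are polynomially many possible constraints. A hypothesis that is correct on a completion of $o$ does not conflict with $o$. For decreasing relations, fill in $1-y_o$ instead.

If all relations are terms, so is the target $f$. If the sample has no positive observation, output $0$. Otherwise, let $F$ be the set of attributes that are missing in all positive observations. Let $g$ be the conjunction of those literals outside $F$ that no positive observation visibly falsifies. For $\sigma\in\{0,1\}^F$, put $h_\sigma=g\wedge[x|_F=\sigma]$.

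No $h_\sigma$ conflicts with a positive observation. The sets $h_\sigma^{-1}(1)$ are disjoint, so a negative observation conflicts with at most one $h_\sigma$. Moreover, some $h_\sigma$ implies $f$ and hence has no conflict at all. On a sample of size $m$, trying any $\min(2^{|F|},m+1)$ values of $\sigma$ therefore finds a term without conflicts. A union bound over the $3^n+1$ terms completes the argument. ∎

*Proof of the negative part of Theorem 4.* For $e\in\{0,1\}$, an *$e$-edge* of a relation $R$ is a pair of tuples that differ in one coordinate, such that only the tuple with value $e$ there belongs to $R$. A relation is increasing exactly when it has no $0$-edge, and decreasing exactly when it has no $1$-edge. So both kinds of edge occur in $\Gamma$.

Some $R\in\Gamma$ is not a term. It depends on a coordinate that is not constant over its tuples, since otherwise it would be the subcube defined by its constant coordinates. Choose an edge of $R$ in such a coordinate, and an edge of the opposite kind anywhere in $\Gamma$. Writing the edge coordinates first, we obtain $R_0,R_1\in\Gamma$ and tuples $\alpha_0,\alpha_1$ with
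$$(b,\alpha_e)\in R_e\iff b=e\qquad(e=0,1).$$
One of these two relations has tuples with both values of the first coordinate. Hence there are a bit $\beta$ and tuples $\gamma_0,\gamma_1$ with $(\beta,\gamma_e)\in R_e$ for both values of $e$.

For each $j\in[N]$, introduce an attribute $b_j$ and disjoint tuples of attributes $z_{j,0},z_{j,1}$. Define
$$f_s=\bigwedge_{j\in[N]}R_{s_j}(b_j,z_{j,s_j})\in\mathcal C(\Gamma).$$
The subcube $Q_J$ is as follows. For $j\in J$, leave $b_j$ missing and set $z_{j,e}=\alpha_e$ for both $e$. For $j\notin J$, set $b_j=\beta$ and $z_{j,e}=\gamma_e$ for both $e$. On $Q_J$ the constraints with $j\notin J$ hold, and a constraint with $j\in J$ holds exactly when $b_j=s_j$. This is (3), so Lemma 1 applies.

Finally, $x\vee y$ is neither decreasing nor a term, and $\neg x\vee\neg y$ is not increasing. So 2-CNFs fall in the negative case. ∎

*Proof of Theorem 5.* On attributes $b_j,z_j$ for $j\in[N]$, let $f_s=1$ exactly when
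$$\sum_{j\in[N]}\big((2s_j-1)b_j-s_jz_j\big)\ge0 .$$
In $Q_J$, leave $b_j$ missing and set $z_j=1$ for $j\in J$, and set $b_j=z_j=0$ for $j\notin J$. A summand with $j\notin J$ vanishes. A summand with $j\in J$ equals $0$ if $b_j=s_j$, and $-1$ otherwise. So (3) holds, and Lemma 1 applies. ∎

## E Proof of Proposition 1

Let $\mathcal C_n$ be the list, $k=\lceil\log_2(4/(\epsilon\delta))\rceil$ and $p=2^{-k}$. Call an observation *small* if it has fewer than $2k$ missing attributes. Conflicts with small observations can be tested by enumeration in polynomial time.

Draw $\lceil(2/\epsilon)\ln(2|\mathcal C_n|/\delta)\rceil$ observations, and find $g\in\mathcal C_n$ that conflicts with none of the small ones. The target is one such formula. Let $E$ be the set of all small observations that conflict with $g$. By a union bound, $\mathcal P(E)\le\epsilon/2$ with probability at least $1-\delta/2$.

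Choose $A\in\mathbb F_2^{k\times n}$ and $b\in\mathbb F_2^k$ uniformly at random. Let $Z=\{x:Ax=b\}$, and output $h=g\oplus\mathbf 1_Z$. The events $x\in Z$ are pairwise independent and have probability $p$. Fix an observation $o\notin E$.

- If $g(x)=y_o$ for some $x\in Q_o$, then a conflict with $h$ requires this $x$ to lie in $Z$. That has probability $p$.
- Otherwise $o$ is not small, and a conflict with $h$ requires $Z\cap Q_o=\emptyset$. By Chebyshev's inequality, this has probability at most $1/(p|Q_o|)\le p$.

The expected mass of conflicts outside $E$ is therefore at most $p\le\epsilon\delta/4$. By Markov's inequality, this mass is at most $\epsilon/2$ with probability at least $1-\delta/2$. Hence $\mathrm{conf}_{\mathcal P}(h)\le\epsilon$ with probability at least $1-\delta$. ∎
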